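\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks[4]

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem*{LemmaA}{Lemma A}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\def\d{\,\mathrm{d}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Observability and time optimal control from hypersurfaces through the pole of an inverse-square potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the heat equation with the potential $\mu/|x|^2$, $\mu\le\mu^*=(n-2)^2/4$, in a bounded $C^2$ domain of $\R^n$, $n\ge3$. Suppose that $\mu$ avoids an explicit set of rational numbers, which contains $0$. We prove that the equation is observable from every connected real-analytic hypersurface which passes through the pole and does not lie in a hyperplane. Any space-time subset of positive surface measure suffices, and time optimal controls acting on a compact piece of the hypersurface are unique and bang-bang. The proof continues the trace of a solution analytically around the pole. It allows an additional bounded non-negative potential vanishing near the hypersurface, and in this class we construct a counterexample for every excluded $\mu$. Without an additional potential, we show that the result holds for all $\mu\in(0,\mu^*]$ if and only if $n\le10$.
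\end{abstract}

\section{Introduction and the main results}

Fix $n\ge3$ and a bounded domain $\Omega\subset\R^n$ of class $C^2$ which contains the origin. We are interested in observing and controlling, from a set of Lebesgue measure zero, the equation
\begin{equation}\label{eq}
\begin{cases}
\partial_tu-\Delta u-\frac{\mu}{|x|^2}u+Wu=0&\text{in }\Omega\times\R^+,\\
u=0&\text{on }\partial\Omega\times\R^+,\\
u(\cdot,0)=u_0\in L^2(\Omega).
\end{cases}
\end{equation}
Here $\mu\le\mu^*\triangleq\kappa^2$ with $\kappa\triangleq(n-2)/2$, and $0\le W\in L^\infty(\Omega)$. The main case is $W=0$; we keep $W$ in order to obtain a necessary and sufficient condition on $\mu$. Let $H_\mu$ be the completion of $C_c^\infty(\Omega\setminus\{0\})$ for the norm
\begin{equation}\label{form}
\|v\|_{H_\mu}^2\triangleq\int_\Omega\Big(|\nabla v|^2-\frac{\mu v^2}{|x|^2}\Big)\d x
=\int_\Omega\Big(\frac{|\nabla(|x|^\kappa v)|^2}{|x|^{n-2}}+\frac{(\mu^*-\mu)v^2}{|x|^2}\Big)\d x.
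\end{equation}
The operator $A\triangleq-\Delta-\mu|x|^{-2}+W$ with form domain $H_\mu$ is self-adjoint and positive, and its inverse is compact (see \cite{VZ}).

For $W=0$, null controllability from open sets is due to \cite{VZ1} and \cite{E}. Lu, Wu and Zhang \cite{LWZ} proved observability from every subset of $\Omega\times(0,T)$ of positive Lebesgue measure. They deduced that time optimal controls acting on an open set are unique and bang-bang. Their argument uses analyticity away from the pole and does not distinguish $\mu\neq0$ from $\mu=0$.

Smaller observation sets have been studied for the standard heat equation. After the work \cite{AEWZ} on sets of positive measure, certain null sets were treated in \cite{BM}, and all sets of Hausdorff dimension larger than $n-1$ in \cite{GLMO}. The authors of \cite{HWW} reached some sets of dimension $n-1$ by means of logarithmic Hausdorff contents. These contents vanish on smooth hypersurfaces. No size condition can include all hypersurfaces, since the nodal set of an eigenfunction observes nothing of that eigenfunction. This obstruction has been avoided by observing the normal derivative as well \cite{GL}, by moving the observation set \cite{CZ}, or by Diophantine conditions in intervals and product domains \cite{D,GLMO}. In spectral geometry, the closest result known to us is that of Bourgain and Rudnick \cite{BR}: on a flat torus, an analytic hypersurface with non-vanishing Gauss--Kronecker curvature is not nodal for large eigenvalues. Exponential lower bounds for restrictions of eigenfunctions are discussed in \cite{TZ}.

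We show that the pole removes this obstruction in every domain, and we determine for which $\mu$ it does so. Our geometric assumption is the following.
\begin{itemize}
\item[(H)] $\Sigma\subset\Omega$ is a connected embedded real-analytic hypersurface, $0\in\Sigma$, and $\Sigma$ is not contained in a hyperplane. Moreover, $W=0$ in a neighbourhood of $\Sigma$.
\end{itemize}
The hypersurface need not be closed and may be arbitrarily small. We write $\sigma$ for its surface measure. For integers $\ell\ge0$ put
\[
\nu_\ell\triangleq\sqrt{(\ell+\kappa)^2-\mu},\qquad \delta_\ell\triangleq\nu_\ell-\ell-\kappa .
\]
We call $\mu$ \emph{resonant} if
\begin{equation}\label{res}
\delta_{\ell'}-\delta_\ell\in2\mathbb Z\quad\text{for some }\ell'>\ell\ge1 .
\end{equation}
In particular, $\mu=0$ is resonant.

To formulate the control problem, let $\Gamma\subset\Sigma$ be compact with $\sigma(\Gamma)>0$. For $f\in L^\infty(\Gamma\times\R^+)$, let $u(\cdot\,;f)$ solve
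\begin{equation}\label{con}
\partial_tu+Au=f\,\sigma|_\Gamma,\qquad u(0)=u_0
\end{equation}
(see Subsection~\ref{controllable}). Given $M>0$, consider
\[
(TP)^M:\quad T^*\triangleq\inf\big\{t>0:\ u(t;f)=0\text{ for some }f\text{ with }\|f\|_{L^\infty}\le M\big\}.
\]

\begin{Theorem}\label{main}
Assume that $\mu\le\mu^*$ is not resonant and that \textup{(H)} holds. Let $\Gamma\subset\Sigma$ be compact with $\sigma(\Gamma)>0$.
\begin{enumerate}[\upshape(i)]
\item For each $T>0$ and each measurable $\D\subset\Sigma\times(0,T)$ of positive $\mathrm d\sigma\d t$-measure, there is $C>0$ such that all solutions of \eqref{eq} satisfy
\begin{equation}\label{obs}
\|u(T)\|_{L^2(\Omega)}\le C\int_\D|u|\d\sigma\d t .
\end{equation}
\item If $\D=\Gamma\times(0,T)$ and $T\le1$, one can take $C=\exp\big(C'T^{-1}\log^4(e/T)\big)$, with $C'$ independent of $T$.
\item For each $u_0\ne0$ and $M>0$, Problem $(TP)^M$ has an optimal control $f^*$. It is unique on $\Gamma\times(0,T^*)$, and $|f^*|=M$ almost everywhere on this set.
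\end{enumerate}
\end{Theorem}

If an eigenfunction of $A$ vanishes on $\Sigma\setminus\{0\}$, then all three conclusions fail: taken as $u_0$, it violates \eqref{obs} and cannot be steered to zero. The next theorem therefore marks the limits of Theorem~\ref{main}.

\begin{Theorem}\label{counter}
Let $\mu\le\mu^*$. In each of the following cases, $\Omega$, $W$ and $\Sigma$ can be chosen so that an eigenfunction of $A$ vanishes on $\Sigma\setminus\{0\}$.
\begin{enumerate}[\upshape(i)]
\item If $\mu$ is resonant, this is possible under \textup{(H)}, with $\Omega$ a ball and $W\ge0$ smooth and radial.
\item If \eqref{res} holds with $\ell'-\ell$ odd, it is possible under \textup{(H)}, with $W=0$ and $\Omega$ star-shaped with real-analytic boundary.
\item For every $\mu\le\mu^*$ and every integer $k\ge1$, it is possible with $W=0$ and $\Omega$ as in \textup{(ii)}, if \textup{(H)} is weakened by asking only that $\Sigma$ be of class $C^k$ and real-analytic away from $0$.
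\end{enumerate}
\end{Theorem}

The other two geometric requirements are also needed for every $\mu$. Indeed, in a ball centered at $0$, with $W=0$, hyperplanes through $0$ and suitable concentric spheres are nodal. For the equation of \cite{LWZ} we obtain the following consequence.

\begin{Corollary}\label{cor}
Let $W=0$ and $\mu\le\mu^*$. The conclusions of Theorem~\ref{main} hold for all $\Omega$ and all $\Sigma$ satisfying \textup{(H)} if $\mu$ is irrational, and also if
\[
\mu\neq0\quad\text{and}\quad-2n-4\le\mu\le2n-4 .
\]
They fail for some such $\Omega$ and $\Sigma$ when $\mu=0$, along a sequence of $\mu$ increasing to $-2n-4$, and, if $n\ge11$, along a sequence decreasing to $2n-4$. In particular, they hold for all $\mu\in(0,\mu^*]$, $\Omega$ and $\Sigma$ if and only if $n\le10$.
\end{Corollary}

The mechanism is as follows. Near the pole, $r^\kappa u$ is built from terms $r^{\nu_\ell}Y_\ell(\theta)$, where $Y_\ell$ is a spherical harmonic. If $u$ vanishes on $\Sigma$, its leading harmonic vanishes on the tangent plane. The bending of $\Sigma$ then leaves a term of order $r^{\nu_\ell+m}$, with $m$ a positive integer, which only a resonant mode can cancel. To make this quantitative we must separate a large number of exponents. We do so by continuing the trace to complex values of $\log r$, where the powers of $r$ oscillate and an Ingham-type inequality separates them with a polynomial loss. The remaining steps adapt the Lebeau--Robbiano strategy \cite{LR} and the telescoping series of \cite{Mi,PW,AEWZ,LWZ}.

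Throughout, $\|\cdot\|$ is the norm of $L^2(\Omega)$ and $B_r$ is the ball of radius $r$ centered at $0$. We denote by $E_\lambda$ the real span of the eigenfunctions of $A$ with eigenvalues at most $\lambda$. Linear maps on $E_\lambda$ are complexified when needed. The constants $C,c>0$ and $\vartheta\in(0,1)$ may change between occurrences and may depend on $\Omega,\mu,W,\Sigma$.

Section~\ref{sec2} proves parts (i) and (ii) of Theorem~\ref{main}, and Section~\ref{sec3} proves part (iii). Section~\ref{sec4} contains the counterexamples. Section~\ref{sec5} lists what is left open.

\section{Observability inequality from measurable subsets of a hypersurface}\label{sec2}

In this section $\mu$ is not resonant and (H) holds. After a dilation we may assume that $\overline{B_1}\subset\Omega$ and that $W=0$ in $B_1$. For $v\in E_\lambda$ we write
\[
v_j\triangleq(2\lambda)^{-j}A^jv,\qquad\text{so that}\quad\|v_j\|\le2^{-j}\|v\|,\quad j\ge0 .
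\]
The central estimate is a lower bound for traces.

\begin{Theorem}\label{trace}
Let $K\subset\Sigma\setminus\{0\}$ be compact and let $\gamma>0$. There is $C>0$ such that for every measurable $G\subset K$ with $\sigma(G)\ge\gamma$, every $\lambda\ge2$ and every $v\in E_\lambda$,
\begin{equation}\label{trace-ineq}
\sup_{j\ge0}\|v_j\|_{L^1(G)}\ge e^{-C\sqrt\lambda\log^2\lambda}\|v\| .
\end{equation}
If $v$ is an eigenfunction, the left-hand side equals $\|v\|_{L^1(G)}$.
\end{Theorem}

Subsection~\ref{s21} reduces the problem to a ball around the pole. Subsection~\ref{s22} continues the trace around the pole, and Subsection~\ref{s23} proves Theorem~\ref{trace}. Subsections~\ref{s24} and \ref{s25} convert it into observability.

\subsection{Observation from a ball around the singular point}\label{s21}

The next lemma follows from the Carleman estimate for the standard heat equation. It is proved in the Appendix.

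\begin{Lemma}\label{ball}
For each $r\in(0,1)$ there is $C>0$ such that
\[
\|v\|\le e^{C\sqrt\lambda}\sup_{j\ge0}\|v_j\|_{L^2(B_r)},\qquad\forall\,\lambda\ge1,\ v\in E_\lambda .
\]
\end{Lemma}

\subsection{Analytic continuation around the singular point}\label{s22}

For $\nu\ge0$, write the Bessel function as $J_\nu(r)=(r/2)^\nu g_\nu(r^2)/\Gamma(\nu+1)$, where
\begin{equation}\label{g}
g_\nu(z)=\sum_{k\ge0}c_{\nu,k}z^k,\qquad c_{\nu,k}=\frac{(-1/4)^k}{k!\,(\nu+1)\cdots(\nu+k)},\qquad|c_{\nu,k}|\le\frac1{(2k)!}.
\end{equation}
Let $\mathcal H_\ell$ be the space of real spherical harmonics of degree $\ell$ on $\Sp^{n-1}$. Note that $\nu_\ell$ is strictly increasing and that $\ell\le\nu_\ell\le\ell+C$.

\begin{Lemma}\label{expansion}
There are linear maps $Y_\ell:\bigcup_\lambda E_\lambda\to\mathcal H_\ell$ such that, for $\lambda\ge1$ and $v\in E_\lambda$,
\begin{gather}
r^\kappa v(r\theta)=\sum_{\ell\ge0}r^{\nu_\ell}\,Y_\ell\big[g_{\nu_\ell}(r^2A)v\big](\theta),\qquad0<r\le\tfrac1{10},\label{exp}\\
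\|Y_\ell[v]\|_\infty\le C3^\ell e^{5\sqrt\lambda}\|v\|.\label{coef}
\end{gather}
\end{Lemma}

\begin{proof}
Write $\nu=\nu_\ell$, and first let $Av=k^2v$. For $0<r\le1$, the $\mathcal H_\ell$-component of $r^\kappa v(r\,\cdot)$ solves Bessel's equation of order $\nu$ in the variable $kr$. By \eqref{form}, its derivative lies in $L^2(r\d r)$. This excludes the solutions behaving like $r^{-\nu}$, or like $\log r$ when $\nu=0$. Hence the component is $r^\nu g_\nu(k^2r^2)Y_\ell[v]$ for some $Y_\ell[v]\in\mathcal H_\ell$. By linearity, \eqref{exp} holds componentwise for all $v\in E_\lambda$ and $0<r\le1$.

Let $z_1<z_2<\cdots$ be the positive zeros of $J_\nu$. By \cite[Chapter XV]{Wa},
\[
g_\nu(z)=\prod_i\Big(1-\frac z{z_i^2}\Big),\qquad\sum_i\frac1{z_i^2}=\frac1{4(\nu+1)},\qquad z_1\ge\max\{\nu,2\}\ge\frac{\nu+1}2 .
\]
Since $1-s\ge e^{-2s}$ on $[0,1/4]$, we get $g_\nu(z)\ge e^{-\nu-1}$ for $0\le z\le(\nu+1)^2/16$. Put
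\[
r_*=\min\Big\{1,\frac{\nu+1}{4\sqrt\lambda}\Big\},\qquad\tilde v=g_\nu(r_*^2A)^{-1}v\in E_\lambda,\qquad w=|x|^\kappa\tilde v .
\]
Then $\|\tilde v\|\le e^{\nu+1}\|v\|$. The one-dimensional trace inequality and \eqref{form} give
\[
r_*^{2\nu}\|Y_\ell[v]\|_{L^2}^2\le\int_{\Sp^{n-1}}w(r_*\theta)^2\d\theta
\le C\int_{r_*/2}^{r_*}\int_{\Sp^{n-1}}\Big(\frac{w^2}{r_*^2}+|\partial_rw|^2\Big)r\d\theta\d r\le C\lambda\|\tilde v\|^2 .
\]
Moreover, $r_*^{-\nu}\le e^{4\sqrt\lambda}$, and $\|Y\|_\infty\le C(1+\ell)^n\|Y\|_{L^2}$ on $\mathcal H_\ell$. This proves \eqref{coef}, and with it the uniform convergence of \eqref{exp}.
\end{proof}

By (H) and analyticity, $\Sigma$ is not flat near $0$. After a rotation it is there a graph
\[
x_n=\psi(x'),\qquad\psi(x')=Q(x')+O(|x'|^{m+2}),
\]
where $m\ge1$ and $Q\ne0$ is a homogeneous polynomial of degree $m+1$. For $\eta\in\Sp^{n-2}$ set $\theta(\eta,\alpha)=(\eta\cos\alpha,\sin\alpha)$. The point $r\theta(\eta,\alpha)$ lies on the graph when
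\[
\sin\alpha=r^{-1}\psi(r\eta\cos\alpha).
\]
The holomorphic implicit function theorem gives $r_0\in(0,1/10)$, independent of $\eta$, and a solution $\alpha(r,\eta)$ which is holomorphic for $|r|\le r_0$, real for real $r$, and bounded by $1$. By the Schwarz lemma, the equation and local uniqueness,
\begin{equation}\label{alpha}
|\alpha|\le\frac{|r|}{r_0},\qquad\alpha=Q(\eta)r^m+O(r^{m+1}),\qquad\alpha(-r,-\eta)=-\alpha(r,\eta).
\end{equation}
With $\zeta_0=\log r_0$, define for $|r|\le r_0$ and $\re\zeta<\zeta_0$
\begin{gather*}
a_\ell[v](r,\eta)\triangleq Y_\ell\big[g_{\nu_\ell}(r^2A)v\big]\big(\theta(\eta,\alpha(r,\eta))\big)=\sum_{k\ge0}a_{\ell,k}[v](\eta)\,r^k,\\
F[v](\zeta,\eta)\triangleq\sum_{\ell\ge0}e^{\nu_\ell\zeta}\,a_\ell[v](e^\zeta,\eta).
\end{gather*}
For $Y$ in the complexification of $\mathcal H_\ell$, the function $\alpha\mapsto Y(\theta(\eta,\alpha))$ is a trigonometric polynomial of degree at most $\ell$. It is therefore bounded by $e^{\ell|\alpha|}\|Y\|_\infty$ for complex $\alpha$. Since $3e<10$, it follows from \eqref{g} and \eqref{coef} that $F[v]$ is holomorphic in $\zeta$ and that
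\begin{equation}\label{Fbound}
|a_\ell[v]|\le C(3e)^\ell e^{6\sqrt\lambda}\|v\|,\qquad|F[v]|\le Ce^{6\sqrt\lambda}\|v\| .
\end{equation}
For real $\zeta$, $F[v](\zeta,\eta)$ is the value of $|x|^\kappa v$ at a point of $\Sigma$ with $|x|=e^\zeta$. Finally, $\theta(-\eta,-\alpha)=-\theta(\eta,\alpha)$, so \eqref{alpha} yields
\begin{equation}\label{parity}
a_{\ell,k}[v](-\eta)=(-1)^{\ell+k}a_{\ell,k}[v](\eta).
\end{equation}

\subsection{Proof of Theorem~\ref{trace}}\label{s23}

We need two estimates with polynomial losses. The first is a standard variant of Ingham's inequality for clustered frequencies (compare \cite{BKL}).

\begin{Lemma}\label{ingham}
Let $\Xi\subset\R$ be finite. Suppose that each closed interval of length $1$ contains at most $p$ points of $\Xi$, and that distinct points are at distance at least $\gamma\in(0,1]$. Then there are $C$ and $\Phi$, depending only on $p$, such that
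\[
\max_{\xi\in\Xi}|b_\xi|\le C\gamma^{-2p}\sup_{|\phi|\le\Phi}\Big|\sum_{\xi\in\Xi}b_\xi e^{\I\xi\phi}\Big|,\qquad\forall\,b_\xi\in\mathbb C .
\]
\end{Lemma}

\begin{proof}
After a translation it suffices to estimate $b_0$, with $0\in\Xi$. List the points with $|\xi|\ge1$ in increasing order and distribute them cyclically among $p$ classes. Each class, together with $0$, is $1$-separated. For such a set, Ingham's inequality \cite{I} reads
\[
\sum|c_\xi|^2\le C\int_{-2\pi}^{2\pi}\Big|\sum c_\xi e^{\I\xi\phi}\Big|^2\d\phi .
\]
By duality there is a measure on $[-2\pi,2\pi]$, of total variation at most $C$, whose transform $z\mapsto\int e^{\I z\phi}$ equals $1$ at $0$ and vanishes on the class.

There remain at most $2p$ points with $0<|\xi|<1$. For each of them, $z\mapsto(e^{\I z}-e^{\I\xi})/(1-e^{\I\xi})$ is the transform of a measure on $\{0,1\}$ of total variation at most $C/\gamma$. Integrating the exponential sum against the convolution of all these measures gives $b_0$.
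\end{proof}

For $Y\in\mathcal H_\ell$, write $Y'(\eta)=\partial_\alpha Y(\theta(\eta,\alpha))|_{\alpha=0}$.

\begin{Lemma}\label{cauchy}
There is $C=C(n,Q)$ such that for all $\ell\ge1$ and $Y\in\mathcal H_\ell$,
\[
\|Y\|_\infty\le C\ell^C\sup_{\eta\in\Sp^{n-2}}\big(|Y(\eta,0)|+|Q(\eta)Y'(\eta)|\big).
\]
\end{Lemma}

\begin{proof}
By Bernstein's inequality on great circles, a polynomial of degree at most $\ell$ on a sphere keeps half of its maximum modulus on the cap of radius $1/(2\ell)$ around a maximum point. Apply this to $Y'$ on $\Sp^{n-2}$, and take a great circle through the center of the cap and a maximum point of $|Q|$. On this circle $Q$ is a trigonometric polynomial of degree at most $m+1$. Lagrange interpolation at $2m+3$ equally spaced points of the arc inside the cap shows that $|Q|\ge c\ell^{-2m-2}$ at one of them. Hence
\begin{equation}\label{division}
\|Y'\|_\infty\le C\ell^{2m+2}\|QY'\|_\infty .
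\end{equation}

Next we use a Rellich identity on $\Sp^{n-1}$. Put $\beta=\ell(\ell+n-2)$ and $X=\nabla\theta_n$, so that $\Delta Y=-\beta Y$ and $\nabla X=-\theta_n\mathrm{Id}$. Then
\[
\operatorname{div}\Big(2(X\cdot\nabla Y)\nabla Y-(|\nabla Y|^2-\beta Y^2)X\Big)=\theta_n\Big(\frac{n-3}2\Delta(Y^2)-2\beta Y^2\Big).
\]
Integration over $\{\theta_n>0\}$ gives
\begin{multline*}
\Big(2\beta+\frac{(n-1)(n-3)}2\Big)\int_{\{\theta_n>0\}}\theta_nY^2\d\theta\\
=\int_{\Sp^{n-2}}\Big(Y'^2-|\nabla_\eta Y|^2+\Big(\beta+\frac{n-3}2\Big)Y^2\Big)\d\eta .
\end{multline*}
Adding the analogous identity for the other hemisphere, we obtain
\[
\int_{\Sp^{n-1}}|\theta_n|Y^2\d\theta\le C\int_{\Sp^{n-2}}(Y^2+Y'^2)\d\eta .
\]
By the cap property, the left-hand side is at least $c\ell^{-n}\|Y\|_\infty^2$. Together with \eqref{division}, this proves the lemma.
\end{proof}

Non-resonance is used only in the next lemma.

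\begin{Lemma}\label{key}
There are constants $b,\Phi,C_0,\lambda_0\ge2$ with the following property. If $\lambda\ge\lambda_0$, $v\in E_\lambda$ and $\|v\|=1$, then, with $L=C_0\sqrt\lambda$ and $\rho=L^{-b}$,
\begin{equation}\label{key-ineq}
\sup\big\{|F[v_j](\log\rho+\I\phi,\eta)|:\ j\ge0,\ |\phi|\le\Phi,\ \eta\in\Sp^{n-2}\big\}>\rho^{L/2}.
\end{equation}
\end{Lemma}

\begin{proof}
The numbers $b,C_0\ge2$ will be chosen in Steps 3 and 4. The constants $C,C_1,C_2,C_3$ do not depend on them. By taking $\lambda_0$ large, we may assume throughout that $L$ is large.

\textbf{Step 1: The exponents.} Let
\[
\Xi=\{\nu_\ell+k:\ 0\le\ell\le L,\ 0\le k\le m\},
\]
where $\ell$ and $k$ are integers. Since $\nu_\ell-\ell$ is bounded, a unit interval contains at most $p$ points of $\Xi$, with $p$ independent of $L$. We claim that distinct points are at distance at least $cL^{-2}$.

Suppose that $0<|\nu_\ell+k-\nu_{\ell'}-k'|<1$. Then $0<|\ell-\ell'|\le C$, and the difference is congruent to $\delta_\ell-\delta_{\ell'}$ modulo $1$. The derivative of $\sqrt{s^2-\mu}-s$ is asymptotic to $\mu/(2s^2)$ as $s\to\infty$, and $\mu\ne0$. Hence
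\[
cL^{-2}\le|\delta_\ell-\delta_{\ell'}|\le1/2
\]
once $\ell$ and $\ell'$ exceed a fixed number. Only finitely many other pairs occur, so the claim follows. Let $\Phi\ge2$ be given by Lemma~\ref{ingham}.

\textbf{Step 2: Truncation.} Suppose that \eqref{key-ineq} fails. Set
\[
y_\ell=\sup_{j\ge0}\|Y_\ell[v_j]\|_\infty,\qquad\mathcal N=\max_{\ell\le L}\rho^{\nu_\ell}y_\ell .
\]
These numbers are finite by \eqref{coef}. We have
\begin{equation}\label{shift}
g_\nu(r^2A)v_j=\sum_{k\ge0}c_{\nu,k}(2\lambda r^2)^kv_{j+k}.
\end{equation}
If $|r|\le r_0/L$ and $\ell\le L$, then $2\lambda|r|^2\le1$ and $\ell|\alpha|\le1$, whence $|a_\ell[v_j]|\le6y_\ell$. Cauchy's inequalities give
\begin{equation}\label{taylor}
|a_{\ell,k}[v_j]|\le6(L/r_0)^ky_\ell,\qquad\ell\le L,\ k\ge0 .
\end{equation}
We may assume that $L\rho/r_0\le1/2$. On $|r|=\rho$, the Taylor remainder of $a_\ell[v_j]$ after order $m$ is then at most $C(L\rho)^{m+1}y_\ell$. By \eqref{Fbound}, the terms of $F[v_j]$ with $\ell>L$ contribute at most $C(3e^7\rho)^L\le\rho^{L/2}$. Thus, for $|\phi|\le\Phi$,
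\[
\Big|\sum_{\ell\le L}\sum_{k\le m}a_{\ell,k}[v_j](\eta)\,\rho^{\nu_\ell+k}e^{\I(\nu_\ell+k)\phi}\Big|\le2\rho^{L/2}+CL^{m+2}\rho^{m+1}\mathcal N .
\]
By Step 1 and Lemma~\ref{ingham}, for all $\xi\in\Xi$, $j$ and $\eta$,
\begin{equation}\label{grouped}
\rho^\xi\Big|\sum_{\substack{\ell\le L,\ k\le m\\ \nu_\ell+k=\xi}}a_{\ell,k}[v_j](\eta)\Big|\le\mathcal E\triangleq L^{C_1}\big(\rho^{L/2}+\rho^{m+1}\mathcal N\big).
\end{equation}

\textbf{Step 3: Separation and absorption.} The exponent $\xi=\nu_0$ comes only from $(\ell,k)=(0,0)$, and $a_{0,0}[v_j]$ is the constant $Y_0[v_j]$. Hence $\rho^{\nu_0}y_0\le\mathcal E$. By \eqref{taylor}, a term with $\ell=0$ therefore contributes at most $6\mathcal E$ to \eqref{grouped}, and each sum contains at most one such term.

Now let two different pairs $(\ell,k)$ and $(\ell',k')$, with $\ell,\ell'\ge1$, give the same $\xi$. Then $\ell\ne\ell'$ and
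\[
\delta_{\ell'}-\delta_\ell=(\ell+k)-(\ell'+k').
\]
This integer is odd because $\mu$ is not resonant. So each sum in \eqref{grouped} has at most two terms with $\ell\ge1$. If there are two, they have opposite parities in $\eta$ by \eqref{parity}. Taking even and odd parts, we find
\begin{equation}\label{single}
\rho^{\nu_\ell+k}|a_{\ell,k}[v_j](\eta)|\le7\mathcal E,\qquad1\le\ell\le L,\ 0\le k\le m .
\end{equation}
By \eqref{alpha} and \eqref{shift},
\[
a_{\ell,0}[v_j]=Y_\ell[v_j](\cdot,0),\qquad
a_{\ell,m}[v_j]=Q\,Y_\ell[v_j]'+c_{\nu_\ell,m/2}(2\lambda)^{m/2}a_{\ell,0}[v_{j+m/2}],
\]
where the last term is absent for odd $m$. Since $2\lambda\rho^2\le1$, \eqref{single} implies
\[
\rho^{\nu_\ell+m}\big(|Y_\ell[v_j](\eta,0)|+|Q(\eta)Y_\ell[v_j]'(\eta)|\big)\le C\mathcal E .
\]
Lemma~\ref{cauchy} and the bound for $y_0$ now give
\[
\mathcal N\le L^{C_2}\big(\rho^{L/2-m}+\rho\,\mathcal N\big).
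\]
Choose $b=C_2+2$. The last term is absorbed, and $\mathcal N\le\rho^{L/2-m-1}$. Consequently,
\begin{equation}\label{low}
y_\ell\le\rho^{L/4-C}\le e^{-L}\qquad\text{for }\ell\le L/4 .
\end{equation}

\textbf{Step 4: Return to a fixed ball.} Insert \eqref{shift} in \eqref{exp}. Use \eqref{low} for $\ell\le L/4$ and \eqref{coef} for $\ell>L/4$. For $0<|x|\le r_0$ and all $j$, this gives
\[
|x|^\kappa|v_j(x)|\le e^{\sqrt\lambda}\sum_\ell10^{-\ell}y_\ell\le Ce^{6\sqrt\lambda}\big(e^{-L}+(3/10)^{L/4}\big)\le Ce^{6\sqrt\lambda-L/4}.
\]
Since $|x|^{-\kappa}\in L^2(B_{r_0})$, Lemma~\ref{ball} yields $1\le e^{C_3\sqrt\lambda-L/4}$. This is false for $C_0=4C_3+2$.
\end{proof}

To pass from $G$ to the complex points in \eqref{key-ineq}, we use the following result of Vessella \cite{V}; see also \cite{AE,AEWZ}.

\begin{Lemma}\label{small}
Let $B\subset\R^d$, $d\ge1$, be a ball of radius $R$. Let $f$ be real-analytic on $B$, with $|\partial^\beta f|\le N|\beta|!\,(\varrho R)^{-|\beta|}$ for all $\beta$. If $E\subset B$ is measurable and $|E|\ge\gamma|B|>0$, then
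\[
\|f\|_{L^\infty(B)}\le CN^{1-\vartheta}\Big(\frac1{|E|}\int_E|f|\Big)^\vartheta,
\]
where $C$ and $\vartheta\in(0,1)$ depend only on $d,\varrho,\gamma$.
\end{Lemma}

We also use the two-constants theorem in the following form. Let $f$ be holomorphic in a half-plane, with $|f|\le N$ there and $|f|\le N\tau$ on a segment inside it. Then $|f|\le N\tau^\vartheta$ on any given compact subset. The exponent $\vartheta$ depends only on the geometric configuration, up to dilations.

\begin{proof}[\textbf{Proof of Theorem~\ref{trace}}]
It suffices to treat $\lambda\ge\lambda_0$, since the case $\lambda=\lambda_0$ implies the estimate for $2\le\lambda\le\lambda_0$. Let $\|v\|=1$ and $\tau=\sup_j\|v_j\|_{L^1(G)}$. We may assume that $\tau\le1$.

The function $\cosh(s\sqrt A)v_j$ is annihilated by $\partial_s^2+\Delta+\mu|x|^{-2}$ near $(\Sigma\setminus\{0\})\times\R$. By analytic elliptic regularity,
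\[
|\partial_x^\beta v_j|\le e^{\sqrt\lambda}C^{1+|\beta|}|\beta|!
\]
on each compact subset of $\Sigma\setminus\{0\}$. The manifold $\Sigma\setminus\{0\}$ is connected, because $\dim\Sigma\ge2$. Cover $K$, and the part of the graph of $\psi$ where $e^{-3}r_0\le|x|\le e^{-1}r_0$, by finitely many coordinate balls with connected union. Take these balls relatively compact in analytic charts of $\Sigma\setminus\{0\}$. One of them contains a fixed fraction of $G$. Apply Lemma~\ref{small} in that ball, and then successively across the overlaps. We obtain
\[
|F[v_j](\zeta,\eta)|\le e^{C\sqrt\lambda}\tau^\vartheta,\qquad\zeta\in[\zeta_0-3,\zeta_0-1].
\]

The map $z=(\zeta-\zeta_0+2)/(\zeta-\zeta_0-2)$ sends $\{\re\zeta<\zeta_0\}$ onto the unit disc. By \eqref{Fbound} and the two-constants theorem, the last estimate holds on $\{|z|\le1/2\}$ with a smaller $\vartheta$. At the points $\zeta=\log\rho+\I\phi$ with $|\phi|\le\Phi$,
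\[
1-|z|^2=\frac{8(\zeta_0-\log\rho)}{|\zeta-\zeta_0-2|^2}\ge\frac c{\log\lambda}.
\]
Lemma~\ref{key} and Hadamard's three-circle theorem therefore give
\[
e^{-C\sqrt\lambda\log\lambda}\le\rho^{L/2}\le e^{C\sqrt\lambda}\,\tau^{c/\log\lambda},
\]
which is \eqref{trace-ineq}.
\end{proof}

\subsection{Interpolation inequality}\label{s24}

Put $\Lambda(h)=h^{-1}\log^4(e/h)$ for $0<h\le1$. We write $|\D|$ for the $\mathrm d\sigma\d t$-measure of $\D$.

\begin{Lemma}\label{interp}
Let $K\subset\Sigma\setminus\{0\}$ be compact and let $\gamma>0$. There are $C>0$ and $\vartheta\in(0,1)$ such that the following holds. If $t\ge0$, $0<h\le1$, and $\D\subset K\times(t,t+h)$ is measurable with $|\D|\ge\gamma h$, then every solution of \eqref{eq} satisfies
\[
\|u(t+h)\|\le e^{C\Lambda(h)}\Big(\int_\D|u|\Big)^\vartheta\|u(t)\|^{1-\vartheta}.
\]
\end{Lemma}

\begin{proof}
We may take $t=0$ and $\|u_0\|=1$. Let $\mathcal O=\int_\D|u|$. Only the case $\mathcal O<1$ needs a proof. Put
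\[
\gamma_1=\frac{\gamma}{4\sigma(K)}\le\frac14,\qquad\D^x=\{s:(x,s)\in\D\},\qquad G=\{x\in K:|\D^x|\ge2\gamma_1h\}.
\]
Fubini's theorem gives $\sigma(G)\ge\gamma/2$. For $x\in G$ we have $|\D^x\cap(\gamma_1h,h)|\ge\gamma_1h$.

Interior elliptic regularity near $K$ shows that
\begin{equation}\label{sup}
\sup_K|w|\le C\|(1+A)^nw\|,\qquad w\in D(A^n).
\end{equation}
Hence, for $x\in K$, the function $z\mapsto(e^{-zA}u_0)(x)$ is holomorphic and bounded by $Ch^{-n}$ in $\{\re z>\gamma_1h/2\}$. For $x\in G$, apply Lemma~\ref{small} on $(\gamma_1h,h)$, the two-constants theorem on $\{|z-h|\le h/4\}$, and then Cauchy's inequalities. This yields
\[
|A^ju(x,h)|\le Ch^{-n}j!\,(4/h)^j\Big(\int_{\D^x}|u(x,s)|\d s\Big)^\vartheta .
\]
By H\"older's inequality, $\|A^ju(h)\|_{L^1(G)}\le Ch^{-n}j!\,(4/h)^j\mathcal O^\vartheta$.

For $\lambda\ge2$, let $v$ be the orthogonal projection of $u(h)$ onto $E_\lambda$. By \eqref{sup},
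\[
\|A^j(u(h)-v)\|_{L^1(G)}\le C\sup_{s>\lambda}(1+s)^ns^je^{-hs}\le Ch^{-n}j!\,(4/h)^je^{-\lambda h/2}.
\]
If $j\le\lambda h/2$, then $(2\lambda)^{-j}j!\,(4/h)^j\le1$, and we use the last two estimates. If $j>\lambda h/2$, then \eqref{sup} gives directly
\[
\|v_j\|_{L^1(G)}\le Ch^{-n}2^{-j}\le Ch^{-n}e^{-\lambda h/3}.
\]
Altogether,
\[
\sup_j\|v_j\|_{L^1(G)}\le Ch^{-n}\big(\mathcal O^\vartheta+e^{-\lambda h/3}\big).
\]

We now apply Theorem~\ref{trace}. Its exponent satisfies
\[
C\sqrt\lambda\log^2\lambda\le\lambda h/6+C'\Lambda(h).
\]
Indeed, if the left-hand side exceeds $\lambda h/6$, then $\sqrt\lambda\le6Ch^{-1}\log^2\lambda$, and so $\log\lambda\le C''\log(e/h)$. Since $\|u(h)-v\|\le e^{-\lambda h}$, we arrive at
\[
\|u(h)\|\le e^{C\Lambda(h)}\big(e^{\lambda h/6}\mathcal O^\vartheta+e^{-\lambda h/6}\big),\qquad\forall\,\lambda\ge2 .
\]
Take $\lambda=2+3\vartheta h^{-1}\log(1/\mathcal O)$, or let $\lambda\to\infty$ if $\mathcal O=0$. The lemma follows with exponent $\vartheta/2$.
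\end{proof}

\subsection{Proof of Theorem~\ref{main} (i) and (ii)}\label{s25}

Shrinking $\D$, we may assume that $\D\subset K\times(0,T)$ for a compact set $K\subset\Sigma\setminus\{0\}$. Let $E$ be the set of times at which the slice of $\D$ has $\sigma$-measure at least $|\D|/(2T)$. By Fubini's theorem, $|E|>0$. Let $C$ and $\vartheta$ be given by Lemma~\ref{interp} with $\gamma=|\D|/(6T)$. For $0<q<1$ we have $\Lambda(qh)\le q^{-1}(1-\log q)^4\Lambda(h)$. We can therefore fix $q$ so close to $1$ that
\begin{equation}\label{q}
(1-\vartheta)\Lambda(qh)\le(1-\vartheta/2)\Lambda(h),\qquad0<h\le1 .
\end{equation}

Let $t_*\in(0,T)$ be a density point of $E$. Choose $0<s\le\min\{1,T-t_*\}$ such that
\[
|(t_*,t_*+s')\setminus E|\le\tfrac23(1-q)s'\qquad\text{for }0<s'\le s .
\]
Put $t_k=t_*+q^ks$ and $h_k=t_k-t_{k+1}$. Then $|E\cap(t_{k+1},t_k)|\ge h_k/3$. Hence Lemma~\ref{interp} applies to $\D_k=\D\cap(K\times(t_{k+1},t_k))$. Set
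\[
X_k=e^{-2C\Lambda(h_k)/\vartheta}\|u(t_k)\| .
\]
The lemma and \eqref{q} give
\[
X_k\le\Big(\int_{\D_k}|u|\Big)^\vartheta X_{k+1}^{1-\vartheta}\le\int_{\D_k}|u|+X_{k+1}.
\]
Since $X_k\to0$, summation over $k\ge0$ yields
\[
\|u(T)\|\le\|u(t_0)\|\le e^{2C\Lambda((1-q)s)/\vartheta}\int_\D|u|\d\sigma\d t .
\]
This proves (i). For (ii), fix a compact $K\subset\Gamma\setminus\{0\}$ with $\sigma(K)>0$. Repeat the argument for $K\times(0,T)$ with $\gamma=\sigma(K)$, $t_*=0$ and $s=T$. Now $C,\vartheta,q$ are independent of $T$, and $\Lambda((1-q)T)\le C'\Lambda(T)$. \qed

\begin{Remark}\label{gauss}
The power $T^{-1}$ in Theorem~\ref{main} (ii) cannot be lowered, for the usual Gaussian reason. Take $0\ne u_0\in C_c^\infty(B_1\setminus(\Gamma\cup\{0\}))$. Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $\Gamma$ and vanish near the support of $u_0$. By the Davies--Gaffney estimate, $u(t)$ and $Au(t)$ are $O(e^{-c/t})$ in $L^2(\operatorname{supp}\chi)$. Moreover,
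\[
\|\chi u\|_{H_\mu}^2\le\langle Au,\chi^2u\rangle+\|u\nabla\chi\|^2 .
\]
The trace bound of Subsection~\ref{controllable} then gives $\|u(t)\|_{L^1(\Gamma)}\le Ce^{-c/t}$. Thus the observability constant for $\Gamma\times(0,T)$ is at least $e^{c/T}$ for small $T$.
\end{Remark}

\section{Proof of Theorem~\ref{main} (iii)}\label{sec3}

With \eqref{obs} available, the argument is the usual one (see \cite{AEWZ,LWZ}). We check that it applies to controls carried by a hypersurface.

\subsection{Controllability from measurable sets}\label{controllable}

We have $\nabla v=|x|^{-\kappa}\nabla(|x|^\kappa v)-\kappa vx/|x|^2$, and $|x|^{-1}\in L^2(\Omega)$. By \eqref{form}, $H_\mu$ therefore embeds in $W^{1,1}(\Omega)$, and the trace is bounded from $H_\mu$ to $L^1(\Gamma)$. So the right-hand side of \eqref{con} belongs to $L^\infty(\R^+;H_\mu')$. The equation has a unique variational solution $u\in C([0,\infty);L^2(\Omega))$, and for $w\in L^2(\Omega)$,
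\begin{equation}\label{dual}
\langle u(T;f),w\rangle=\langle u_0,e^{-TA}w\rangle+\int_0^T\!\!\int_\Gamma f\,e^{-(T-t)A}w\d\sigma\d t .
\end{equation}

\begin{Corollary}\label{null}
Under the assumptions of Theorem~\ref{main}, let $\D\subset\Gamma\times(0,T)$ have positive measure. For each $u_0\in L^2(\Omega)$ there is a control $f$, vanishing outside $\D$, such that $u(T;f)=0$ and $\|f\|_{L^\infty}\le C\|u_0\|$. The constant $C$ is independent of $u_0$.
\end{Corollary}

\begin{proof}
Apply \eqref{obs} to the image of $\D$ under $t\mapsto T-t$. It shows that
\[
\big(e^{-(T-t)A}w\big)\big|_\D\longmapsto-\langle u_0,e^{-TA}w\rangle
\]
is a well-defined functional, of norm at most $C\|u_0\|$, on a subspace of $L^1(\D)$. A Hahn--Banach extension is represented by some $f\in L^\infty(\D)$, and \eqref{dual} gives $u(T;f)=0$.
\end{proof}

\subsection{Bang-bang property and uniqueness}

\textbf{Step 1: Existence.} Since $\|e^{-tA}u_0\|\to0$, we may wait and then use Corollary~\ref{null} on a time interval of length one, with a control bounded by $M$. Hence $T^*<\infty$. Take admissible controls $f_k$ which reach zero at times $T_k\to T^*$ and vanish afterwards. Let $f^*$ be the weak-star limit of a subsequence. By \eqref{dual}, $u(T;f^*)=0$ for every $T>T^*$, and by continuity also for $T=T^*$. Since $u_0\ne0$, we have $T^*>0$.

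\noindent\textbf{Step 2: Bang-bang property.} Let $f^*$ be any optimal control, with state $u^*$, and suppose that it is not bang-bang. Then $|f^*|\le M-\varepsilon$ on a set $\D\subset\Gamma\times(t_0,T^*)$ of positive measure, for some $\varepsilon,t_0>0$. The state $e^{-(t_0-s)A}(u_0-u^*(s))$ tends to zero as $s\downarrow0$. For small $s>0$, Corollary~\ref{null} thus provides a control $g$, vanishing outside $\D$ and bounded by $\varepsilon$, which steers this state from time $t_0$ to zero at time $T^*$. By linearity, the admissible control $f^*+g$ steers $u_0$ from time $s$ to zero at time $T^*$. After a time translation, this contradicts the definition of $T^*$.

\noindent\textbf{Step 3: Uniqueness.} The average of two optimal controls is optimal. By Step 2, all three take only the values $\pm M$ almost everywhere on $\Gamma\times(0,T^*)$. Hence the two controls agree there. \qed

\section{Proof of Theorem~\ref{counter} and Corollary~\ref{cor}}\label{sec4}

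We first combine two resonant modes into a local solution with a curved analytic nodal hypersurface. We then realize this solution as a Dirichlet eigenfunction.

\subsection{A nodal hypersurface through the singular point}\label{s41}

Assume \eqref{res}, and write $\nu=\nu_\ell$ and $\nu'=\nu_{\ell'}$. Then $\nu>0$, and $m\triangleq\nu'-\nu$ is a positive integer with the parity of $\ell'-\ell$.

Recall that if $P(x')$ is a homogeneous harmonic polynomial of degree $d$ on $\R^{n-1}$, then $P(\theta')C_k^{(d+\kappa)}(\theta_n)\in\mathcal H_{d+k}$. The Gegenbauer polynomial $C_k^{(d+\kappa)}$ has the parity of $k$ and only simple zeros. Consequently there are harmonics
\[
Y=P(\theta')\,\theta_nZ_1(\theta_n^2)\in\mathcal H_\ell,\qquad
\widetilde Y=P(\theta')\widetilde P(\theta')Z_2(\theta_n^2)\in\mathcal H_{\ell'},
\]
with polynomials $Z_1,Z_2$ that do not vanish at $0$, for the following choices.
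\begin{itemize}
\item If $\ell'-\ell$ is odd, take $P=\re(x_1+\I x_2)^{\ell-1}$, $\widetilde P=1$ and $Z_1=1$.
\item If $\ell'-\ell$ is even, take $\widetilde P=x_2$, with $P=1$ for odd $\ell$ and $P=x_1$ for even $\ell$.
\end{itemize}
For $a>0$, the function
\begin{equation}\label{phi}
\varphi(r\theta)=r^{-\kappa}\big(J_\nu(ar)Y(\theta)+J_{\nu'}(ar)\widetilde Y(\theta)\big)
\end{equation}
is a non-zero solution of $-\Delta\varphi-\mu|x|^{-2}\varphi=a^2\varphi$ in $\R^n\setminus\{0\}$. It belongs to $H^1_{\rm loc}(\R^n)$ because $\nu>0$.

Near $r=0$ we have $J_{\nu'}(ar)/J_\nu(ar)=r^mU(r^2)$, where $U$ is analytic and $U(0)>0$. Put $p=(m+1-\deg\widetilde P)/2$, which is a positive integer. Then $\varphi$ vanishes at all small $x\ne0$ for which
\[
x_nZ_1(\theta_n^2)+r^{2p}\,\widetilde P(x')U(r^2)Z_2(\theta_n^2)=0 .
\]
Substitute $s=|x'|^2$ and $x_n=sy$, so that
\[
r^2=s(1+sy^2),\qquad\theta_n^2=\frac{sy^2}{1+sy^2}.
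\]
After division by $s$, the equation becomes
\begin{equation}\label{implicit}
yZ_1(\theta_n^2)+s^{p-1}(1+sy^2)^p\,\widetilde P(x')U(r^2)Z_2(\theta_n^2)=0 .
\end{equation}
The left-hand side is analytic in $(x',y)$ near $\{x'=0\}$. At $x'=0$ it is affine in $y$, with slope $Z_1(0)\ne0$. The implicit function theorem gives an analytic solution $y(x')$ near $0$. It is not identically zero, as one sees by setting $y=0$ in \eqref{implicit}. For small $\varepsilon>0$, the analytic hypersurface
\[
\Sigma=\{x_n=|x'|^2y(x'),\ |x'|<\varepsilon\}
\]
is tangent to $\{x_n=0\}$ at $0$ without being contained in it. Hence it lies in no hyperplane, and $\varphi=0$ on $\Sigma\setminus\{0\}$.

\subsection{Proof of Theorem~\ref{counter}}

\textbf{Part (i).} Let $z_1<z_2<\cdots$ be the positive zeros of $J_\nu$. Choose $N\ge2$ such that $z_N$ exceeds the first positive zero of $J_{\nu'}$, and let $R=z_{2N-1}$. Let $w\ge0$ be smooth on $[0,R]$ and positive exactly where $J_\nu<0$. For $t\ge0$, let $\lambda_i(\nu,t)$ be the $i$-th eigenvalue of the Friedrichs realization of
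\[
-\partial_r^2-r^{-1}\partial_r+\nu^2r^{-2}+tw(r)\qquad\text{in }L^2((0,R),r\d r).
\]
Define $\lambda_i(\nu',t)$ in the same way, with the same $w$. These eigenvalues are continuous in $t$. By the choice of $N$, $\lambda_N(\nu,0)>\lambda_1(\nu',0)$.

The function $J_\nu$ is positive on $N$ nodal intervals in $(0,R)$. On each of them $w=0$, and the first Dirichlet eigenvalue of the operator of order $\nu$ equals $1$. The min-max principle gives $\lambda_N(\nu,t)\le1$ for all $t$. As $t\to\infty$, the normalized ground states stay bounded in the form domain. A subsequence converges weakly there, and strongly in $L^2(r\d r)$, to a function which vanishes where $w>0$. The Rayleigh quotient of this limit is at least $1$, so $\lambda_1(\nu,t)\to1$. For large $t$ it follows that
\[
\lambda_1(\nu',t)\ge\lambda_1(\nu,t)+\frac{\nu'^2-\nu^2}{R^2}>1\ge\lambda_N(\nu,t).
\]
Hence $\lambda_1(\nu',t)=\lambda_N(\nu,t)=a^2$ for some $t,a>0$.

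Take $\Omega=B_R$ and $W=tw(|x|)$, which vanishes in $B_{z_1}$. The two radial eigenfunctions can be normalized to equal $J_\nu(ar)$ and $J_{\nu'}(ar)$ on $(0,z_1)$. Multiply them by $r^{-\kappa}Y$ and $r^{-\kappa}\widetilde Y$, respectively, and add. The result is an eigenfunction of $A$ which coincides with \eqref{phi} near $0$. Subsection~\ref{s41} completes the proof.

\medskip\noindent\textbf{Part (ii).} Take $a=1$. Since $\widetilde P=Z_1=1$,
\[
\varphi=r^{-\kappa}P(\theta')\re\big(\mathcal J(r)\mathcal Z(\theta_n)\big),\qquad
\mathcal J=J_\nu+\I J_{\nu'},\quad\mathcal Z(s)=s-\I Z_2(s^2).
\]
Because $Z_2(0)\ne0$, the function $\mathcal Z$ has no real zero. It therefore has a real-analytic argument, which is bounded on $[-1,1]$. The asymptotic formula
\[
J_\nu(r)=\sqrt{\frac2{\pi r}}\Big(\cos\Big(r-\frac{\pi\nu}2-\frac\pi4\Big)+O(r^{-1})\Big)
\]
and its counterpart for the derivative give, for large $r$,
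\[
|\mathcal J|^2\le\frac Cr,\qquad\operatorname{Im}\big(\overline{\mathcal J}\mathcal J'\big)=\frac2{\pi r}\Big(\sin\frac{\pi m}2+O(r^{-1})\Big).
\]
Here $\sin(\pi m/2)\ne0$, since $m$ is odd. Thus, on some half-line $(R_0,\infty)$, $\mathcal J$ does not vanish and the derivative of $\arg\mathcal J$ is bounded away from zero. For a suitable integer $N$, the equation
\[
\arg\mathcal J(r)+\arg\mathcal Z(s)=\frac\pi2+N\pi
\]
therefore defines a real-analytic function $r=R(s)>R_0$ near $[-1,1]$. The domain
\[
\Omega=\{r\theta:\ 0\le r<R(\theta_n)\}
\]
is star-shaped with real-analytic boundary, and $\varphi\in H_0^1(\Omega)$. Since $C_c^\infty(\Omega\setminus\{0\})$ is dense in $H_\mu$, $\varphi$ is an eigenfunction of $A$ with $W=0$.

\medskip\noindent\textbf{Part (iii).} The case $\mu=0$ is covered by (ii). For $\mu\ne0$, the sequence $\delta_\ell$ is strictly monotone and tends to $0$. Take $\ell=1$ and $\ell'$ even and large. Then
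\[
m=\nu_{\ell'}-\nu_1=\ell'-1+\delta_{\ell'}-\delta_1
\]
is not an integer, and $m>k+1$. Define $\varphi$ by \eqref{phi}, with $a=1$ and $P=\widetilde P=Z_1=1$. The construction of $\Omega$ in (ii) used only $\sin(\pi m/2)\ne0$, so it still applies.

In \eqref{implicit} we now have $p=(m+1)/2$. Treat $w=s^{p-1}$ as an independent variable. The implicit function theorem gives $y=w\Psi(s,w)$, where $\Psi$ is analytic and $\Psi(0,0)=-U(0)Z_2(0)\ne0$. Hence $\varphi$ vanishes, away from $0$, on
\[
\Sigma=\big\{x_n=|x'|^{m+1}\Psi(|x'|^2,|x'|^{m-1}),\ |x'|<\varepsilon\big\}.
\]
This hypersurface is of class $C^k$, is real-analytic away from $0$, and lies in no hyperplane. \qed

\subsection{Proof of Corollary~\ref{cor}}

If \eqref{res} holds, then $\nu_{\ell'}-\nu_\ell$ and $\nu_{\ell'}^2-\nu_\ell^2=(\ell'-\ell)(\ell'+\ell+n-2)$ are positive integers. Hence $\nu_\ell$ is rational, and so is $\mu$.

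For $\mu\ne0$, the numbers $\delta_\ell$ have a fixed sign and $|\delta_\ell|$ decreases strictly to $0$. Thus $0<|\delta_{\ell'}-\delta_\ell|<|\delta_1|$ for $\ell'>\ell\ge1$. Since $\delta_1=\sqrt{n^2/4-\mu}-n/2$, we have $|\delta_1|\le2$ when $-2n-4\le\mu\le2n-4$. The non-zero values in this interval are therefore not resonant, and Theorem~\ref{main} applies.

For $\mu=0$, Theorem~\ref{counter} (ii) applies with $(\ell,\ell')=(1,2)$. Next, let either $\mu_1<\mu_0=-2n-4$, or $\mu_0=2n-4<\mu_1\le\mu^*$. The second case occurs exactly when $n\ge11$. At $\mu_1$ we have $|\delta_1|>2$, so $|\delta_{\ell'}-\delta_1|>2$ for some even $\ell'$. At $\mu_0$ the same quantity is smaller than $2$. It therefore equals $2$ at some $\mu$ strictly between $\mu_0$ and $\mu_1$, and Theorem~\ref{counter} (ii) applies to this $\mu$. Letting $\mu_1\to\mu_0$ gives the two sequences. \qed

\begin{Remark}
Theorem~\ref{counter} (ii) applies, for instance, in the following cases:
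\begin{itemize}
\item $n=3$ and $\mu=-70$, where $\nu_1=17/2$ and $\nu_4=19/2$;
\item $n=11$ and $\mu=182/9$, where $\nu_1=19/6$ and $\nu_{26}=181/6$;
\item $n=26$ and the Hardy constant $\mu=\mu^*=144$, where $\nu_1=5$ and $\nu_8=16$.
\end{itemize}
\end{Remark}

\section{Conclusion}\label{sec5}

For non-resonant $\mu$, the observability inequality and the bang-bang property of \cite{LWZ} extend to every curved analytic hypersurface through the pole. Within the class of equations \eqref{eq}, non-resonance is also necessary for this statement, and analyticity at the pole cannot be replaced by any finite smoothness. Two questions are not settled here.
\begin{itemize}
\item For small $T$, the observability constant for $\Gamma\times(0,T)$ lies between $\exp(c/T)$ and $\exp(CT^{-1}\log^4(e/T))$. We do not know whether a logarithmic factor is needed.
\item If $\ell'-\ell$ is even for every pair satisfying \eqref{res}, our counterexample uses a potential $W\neq0$. We do not know whether one exists with $W=0$.
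\end{itemize}

\section*{Appendix. Proof of Lemma~\ref{ball}}

We use the Carleman estimate of Fursikov and Imanuvilov \cite{FI}. The dependence on $T$ is that of \cite[Lemma 1.3]{FG}.

\begin{LemmaA}
Let $\omega\subset\Omega$ be open and non-empty. There are a positive function $\beta\in C^2(\overline\Omega)$ and a constant $C>0$ such that, for $T\in(0,1]$, $s\ge CT$ and $\xi(t)=s/(t(T-t))$,
\[
\int_0^T\!\!\int_\Omega\xi^3e^{-2\xi\beta}z^2\le C\int_0^T\!\!\int_\Omega e^{-2\xi\beta}|\partial_tz-\Delta z|^2+C\int_0^T\!\!\int_\omega\xi^3e^{-2\xi\beta}z^2
\]
for all $z\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega)\cap H_0^1(\Omega))$.
\end{LemmaA}

\begin{proof}[\textbf{Proof of Lemma~\ref{ball}}]
Put $T=\lambda^{-1/2}$, $u(t)=e^{-tA}v$ and $S=\sup_j\|v_j\|_{L^2(B_r)}$. Since $u(t)=\sum_j(-2\lambda t)^jv_j/j!$ and $Av_j=2\lambda v_{j+1}$,
\begin{equation}\label{local}\tag{A.1}
\|u(t)\|_{L^2(B_r)}+\|Au(t)\|_{L^2(B_r)}\le(1+2\lambda)e^{2\sqrt\lambda}S,\qquad0\le t\le T .
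\end{equation}
Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=0$ in $B_{r/4}$ and $\chi=1$ outside $B_{r/2}$. The function $z=\chi u$ has the regularity required in Lemma A, and
\[
|\partial_tz-\Delta z|\le C|z|+\big|[\Delta,\chi]u\big| .
\]
The commutator is supported in $\{r/4\le|x|\le r/2\}$. Interior elliptic estimates and \eqref{local} give $\|[\Delta,\chi]u(t)\|\le e^{C\sqrt\lambda}S$.

Apply Lemma A with $\omega=B_{r/4}$, where $z=0$, and with $s=C'T$. Since $\xi\ge4C'$, the term $C|z|$ is absorbed for a large fixed $C'$. On $[T/4,3T/4]$ we have $\xi\le6C'/T$. Therefore
\[
\|z\|_{L^2(\Omega\times(T/4,3T/4))}\le e^{C\sqrt\lambda}S .
\]
By \eqref{local}, the same bound holds for $u$ with a larger $C$. Finally, $\|u(t)\|\ge e^{-\sqrt\lambda}\|v\|$ for $0\le t\le T$, because $v\in E_\lambda$. The lemma follows.
\end{proof}

\end{document}
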